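# Rescale-and-Check: A Simple Integration-Free Proof for Boost-and-Skip

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory behind the Boost-and-Skip sampler of Um, Kim and Ye rests on one formula: the output law of a reverse diffusion with Gaussian data and a mismatched Gaussian initialization. Existing direct proofs construct transition matrices and evaluate matrix integrals. We give a proof that does neither. After the usual rescaling, the forward covariance is $C=\Sigma_0+vI$, and the sampler has mean $Ca$ and covariance $C+CBC$ for constants $a$ and $B$. Checking this takes one line, because $C'=I$. The proof covers arbitrary means, singular covariances and non-commuting covariances at once, and it uses no time-reversal theorem. It recovers the published covariance formula whenever that formula defines a symmetric matrix, and corrects it otherwise.

## 1. Introduction

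A diffusion model generates data by running a stochastic differential equation (SDE) backward from noise (Song et al., 2021). Um et al. (2025) steer this process toward rare samples by enlarging the variance of the initial noise and skipping the first reverse steps. Their main theoretical result, Proposition 3.2, gives the exact output law for Gaussian data and explains why both changes are needed.

Their proof takes more than fifty displayed lines. It diagonalizes the data covariance, builds two transition matrices and evaluates two integrals. The closest earlier work, and the simplest direct route we know, is that of Pierret and Galerne (2025, Proposition 2), who solve the reverse SDE by variation of constants. This route still needs a matrix integrating factor and the covariance of a stochastic integral.

In this work we show that the output law can be found without integrating the reverse equation. We *rescale* space and time so that the forward process is a Brownian motion. The mean and covariance of the sampler are then polynomials of degrees at most one and two, which we *check* by substitution. The formula is not new, and the ingredients are classical (Appendix A.1). What we offer is the shorter argument.

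Our contributions are:

- A short, complete proof of the Gaussian output law (Theorem 3.1, proved in Appendix B.1).
- The exact range of validity of the published covariance formula, which omits a commutation hypothesis (Corollary 3.2).
- A deduction of the known pathwise formula for arbitrary initial laws, again with no integral (Corollary 3.3).

## 2. Background

Let $\beta$ be positive and locally integrable, and put $\alpha(t)=\exp(-\frac12\int_0^t\beta(s)\,ds)$. The variance-preserving forward SDE in $\mathbb R^d$ is

$$dx=-\tfrac12\beta(t)\,x\,dt+\sqrt{\beta(t)}\,dw. \tag{1}$$

Let $p_t$ be the density of $x(t)$. With the optimal score, the sampler solves

$$d\hat x=\Big[-\tfrac12\beta(t)\,\hat x-\beta(t)\nabla\log p_t(\hat x)\Big]dt+\sqrt{\beta(t)}\,d\tilde w \tag{2}$$

from a time $\tau=T_{\rm skip}>0$ down to $0$, with continuous paths. Here $\tilde w$ is a backward Wiener process independent of $\hat x(\tau)$. Boost-and-Skip takes $\hat x(\tau)\sim\mathcal N(0,\gamma^2I)$.

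Gaussian laws may be degenerate throughout. For data $x(0)\sim\mathcal N(\mu_0,\Sigma_0)$, define

$$\mu_t=\alpha(t)\mu_0,\qquad \Sigma_t=I+\alpha(t)^2(\Sigma_0-I).$$

We use one textbook fact about linear SDEs (Karatzas and Shreve, 1991, Section 5.6), written here for decreasing time.

**Lemma 2.1 (Moment equations).** *Let $F_v$ be a continuous matrix function on $[\varepsilon,r]$. Let $z$ solve $dz=F_vz\,dv+d\tilde b$ downward from $v=r$, where $z_r$ is Gaussian and independent of the standard backward Wiener process $\tilde b$. Then each $z_v$ is Gaussian, and its mean $m$ and covariance $V$ satisfy*

$$m'=Fm,\qquad V'=FV+VF^\top-I.$$

The lemma states the equations and does not solve them. Um et al. start from the same fact, and their work lies in the solving. A proof is included in Appendix B.4.

## 3. Method

### 3.1. Towards an integration-free proof

There are two natural ways to shorten the original proof.

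The first is variation of constants. In our notation, one verifies that $\alpha(t)\Sigma_t^{-1}$ is an integrating factor for (2), writes the solution as a stochastic integral, and applies the Itô isometry. For invertible $\Sigma_0$, one must then establish

$$\int_0^\tau\beta(t)\alpha(t)^2\,\Sigma_t^{-2}\,dt=\Sigma_0^{-1}-\alpha(\tau)^2\Sigma_\tau^{-1}. \tag{3}$$

The second is to quote the time-reversal theorem (Anderson, 1982; Haussmann and Pardoux, 1986), which identifies the transition kernel of (2) with the conditional law of $x(0)$ given $x(\tau)$. Gaussian conditioning then gives the answer. However, identifying that kernel is the whole problem, so this moves the work into the citation.

### 3.2. Rescale-and-Check: the output law in two steps

**Rescaling.** We use the variables

$$y=\frac{x}{\alpha(t)}-\mu_0,\qquad v=\frac1{\alpha(t)^2}-1. \tag{4}$$

In these variables the forward process is a Brownian motion with marginals $\mathcal N(0,C_v)$, where $C_v=\Sigma_0+vI$. The schedule and the data mean disappear, and the moment equations of the sampler become

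$$m'=C^{-1}m,\qquad V'=C^{-1}V+VC^{-1}-I. \tag{5}$$

**Checking.** Since $C'=I$, differentiating removes a factor $C$, just as multiplying by $C^{-1}$ does. Hence (5) is solved by

$$m=Ca,\qquad V=C+CBC \tag{6}$$

for every constant vector $a$ and constant matrix $B$. These constants can be fitted to any initialization, which gives the result.

**Theorem 3.1.** *Let $x(0)\sim\mathcal N(\mu_0,\Sigma_0)$, and start (2) from $\hat x(\tau)\sim\mathcal N(\hat\mu_\tau,\hat\Sigma_\tau)$. Put $K=\alpha(\tau)\Sigma_0\Sigma_\tau^{-1}$. Then $\hat x(0)\sim\mathcal N(\hat\mu_0,\hat\Sigma_0)$, where*

$$\hat\mu_0=\mu_0+K(\hat\mu_\tau-\mu_\tau),\qquad \hat\Sigma_0=\Sigma_0+K(\hat\Sigma_\tau-\Sigma_\tau)K^\top. \tag{7}$$

The complete proof is in Appendix B.1.

### 3.3. Consequences for Boost-and-Skip

**The published formula.** Proposition 3.2 of Um et al. has the mean in (7), but writes the covariance as

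$$\Sigma_0+\alpha(\tau)^2\,\Sigma_0^2\,\Sigma_\tau^{-2}(\hat\Sigma_\tau-\Sigma_\tau). \tag{8}$$

Theorem 3.1 yields their statement in every case in which (8) could be a covariance matrix.

**Corollary 3.2.** *The following are equivalent: (i) $\hat\Sigma_\tau$ commutes with $\Sigma_0$; (ii) the matrix (8) equals $\hat\Sigma_0$; (iii) the matrix (8) is symmetric.*

The proof is in Appendix B.2. Pierret and Galerne assume (i) explicitly in their covariance formula. It holds for $\hat\Sigma_\tau=\gamma^2I$, so the application to Boost-and-Skip is unaffected.

For a case where (8) fails, take

$$\alpha(\tau)^2=\tfrac12,\qquad \Sigma_0=\begin{pmatrix}1&0\\0&3\end{pmatrix},\qquad \hat\Sigma_\tau=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

The off-diagonal entries of (8) are $1/2$ and $9/8$, while those of $\hat\Sigma_0$ are both $3/4$. The discrepancy arises where the original proof merges the two drift terms of the covariance equation.

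**Variance amplification.** If $\Sigma_0\succ0$, then $K$ is invertible. By (7), $\hat\Sigma_0\succ\Sigma_0$ therefore holds exactly when $\hat\Sigma_\tau\succ\Sigma_\tau$. For Boost-and-Skip this reads

$$\gamma^2-1>\alpha(\tau)^2\big(\lambda_{\max}(\Sigma_0)-1\big).$$

The isotropic case is the inequality analyzed in Corollary 3.3 of Um et al.

**Arbitrary initializations.** Although our proof works with moments, it also gives the pathwise formula of Pierret and Galerne for the output.

**Corollary 3.3.** *For Gaussian data and any law of $\hat x(\tau)$,*

$$\hat x(0)=\mu_0+K(\hat x(\tau)-\mu_\tau)+\xi,$$

*where $\xi\sim\mathcal N(0,\Sigma_0-K\Sigma_\tau K^\top)$ is independent of $\hat x(\tau)$.*

The proof is in Appendix B.3.

## 4. Comparisons

**Baselines.** Table 1 lists what each route needs once $p_t$ is known. In our proof, the substitution (4) that computes $p_t$ also simplifies the reverse equation, and the solution is built from the forward covariance already at hand.

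| Route | General tool | Further work |
|---|---|---|
| Um et al. (2025) | Moment equations | An eigendecomposition, two transition matrices, two integrals |
| Variation of constants (Pierret and Galerne, 2025), as outlined in Section 3.1 | Itô product rule and isometry | A matrix integrating factor, a stochastic integral, the matrix integral (3) |
| Time reversal | A theorem that already identifies the kernel | Gaussian conditioning |
| **Rescale-and-Check** | Moment equations | Substituting (6) into (5) |

*Table 1. Routes to the Gaussian output law.*

**Results.** Our proof uses the same general tool as the original and replaces its computation by one substitution. The saving over variation of constants is smaller: we differentiate no matrix inverse and evaluate no matrix integral. Nonzero means and non-commuting covariances require no additional step.

## 5. Conclusion

In the Brownian clock, the mean and covariance of a Gaussian diffusion sampler are polynomials in time. This reduces the main formula behind Boost-and-Skip to the identity $C'=I$ and gives its correct form for all covariances.

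Like the original proposition, the argument is confined to Gaussian data, the exact score and continuous time. We do not reprove the separate contraction claims of Um et al. Appendix A.3 shows that the discrete one needs a different statement.

## A. Additional Discussions

### A.1. Related work

Besides Pierret and Galerne (2025), several works solve Gaussian diffusion models exactly. Wang and Vastola (2023) treat the probability flow ODE. Strasman et al. (2026, Appendix G) derive the backward flow and its transition kernel. Hurault et al. (2026, Appendix A.3) propagate initialization errors in the mean and covariance through a family of samplers.

Our ingredients have earlier sources.

- The rescaling (4) is standard; see Karras et al. (2022) and Benton et al. (2024, Appendix A). Um et al. use a version of it for their Proposition A.2, but not for the Gaussian formula.
- Equations (5) are the smoothing equations of Rauch et al. (1965) for a Brownian signal with no observations. Anderson et al. (2021) derive the smoothing equations from a backward SDE.
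- The shape of (6) is familiar from the adjoint form of linear smoothing, associated with Bryson and Frazier (1963).

The point used here is that, after (4), the adjoint variables $a$ and $B$ are constant, so nothing remains to be solved. We have not seen the output law proved in this way.

### A.2. Existence of the sampler for singular data

If $\Sigma_0$ is singular, the drift of (2) is undefined at $t=0$. The solution on $(0,\tau]$ nevertheless extends continuously to $0$, as Section 2 presumes.

Indeed, Appendix B.1 shows that for $v>0$ the rescaled drift $C_v^{-1}\hat y_v$ has law $\mathcal N(a,C_v^{-1}+B)$. Since $C_v\succeq vI$, its expected norm is $O(v^{-1/2})$. The drift is thus almost surely integrable near $0$, and $\hat y_v$ converges as $v\downarrow0$.

### A.3. On the discrete contraction bound

Proposition 3.4 of Um et al. assumes a deterministic bound on a trajectory with a standard Gaussian starting point, which cannot hold. Its proof uses that assumption only to bound a second moment. Under this weaker reading, the claim is false.

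In their notation, take $d=1$, $p_0=\mathcal N(0,1)$, $N=2$, $N_{\rm skip}=1$ and $i=0$. Since $\bar\alpha_0=1$, their rate $\lambda$ is $0$, and the claim becomes

$$\mathbb E|x_0-\hat x_0|^2\le2(1-\alpha_1).$$

The score is $-x$, so the last step multiplies the state by $\sqrt{\alpha_1}$ and adds fresh centered noise. The states $x_1\sim\mathcal N(0,1)$ and $\hat x_1\sim\mathcal N(0,\gamma^2)$ are independent. Hence the left side is at least $\alpha_1(1+\gamma^2)$, which exceeds the bound for large $\gamma$.

## B. Proofs

### B.1. Proof of Theorem 3.1

**Theorem 3.1.** *For data $\mathcal N(\mu_0,\Sigma_0)$ and initialization $\mathcal N(\hat\mu_\tau,\hat\Sigma_\tau)$, the output $\hat x(0)$ is Gaussian with mean and covariance (7).*

*Proof.* **Rescale.** Put $y=x/\alpha-\mu_0$, $\hat y=\hat x/\alpha-\mu_0$ and $v=\alpha^{-2}-1$. Since $d(1/\alpha)=\beta\,dt/(2\alpha)$, dividing by $\alpha$ cancels the first drift term in both (1) and (2). Since $dv=\beta\alpha^{-2}dt$, the resulting noise terms $\alpha^{-1}\sqrt\beta\,dw$ and $\alpha^{-1}\sqrt\beta\,d\tilde w$ are standard Wiener increments $db$ and $d\tilde b$ in the clock $v$.

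Thus (1) becomes $dy=db$, and $y_v\sim\mathcal N(0,C_v)$ with $C_v=\Sigma_0+vI=\Sigma_t/\alpha^2$. The score is therefore $\nabla\log p_t(\hat x)=-C_v^{-1}\hat y/\alpha$, and (2) becomes

$$d\hat y=C_v^{-1}\hat y\,dv+d\tilde b. \tag{9}$$

**Check.** For $v>0$, Lemma 2.1 gives $\hat y_v\sim\mathcal N(m,V)$ with

$$m'=C^{-1}m,\qquad V'=C^{-1}V+VC^{-1}-I.$$

Substitute $m=Ca$ and $V=C+CBC$. As $C'=I$, both sides of the first equation equal $a$, and both sides of the second equal $I+BC+CB$.

At $t=\tau$ we need $m=(\hat\mu_\tau-\mu_\tau)/\alpha(\tau)$ and $V=\hat\Sigma_\tau/\alpha(\tau)^2$, so we choose

$$a=\alpha(\tau)\Sigma_\tau^{-1}(\hat\mu_\tau-\mu_\tau),\qquad B=\alpha(\tau)^2\,\Sigma_\tau^{-1}(\hat\Sigma_\tau-\Sigma_\tau)\Sigma_\tau^{-1}.$$

By uniqueness for linear ODEs, $\hat y_v\sim\mathcal N(C_va,\;C_v+C_vBC_v)$ for $0<v\le v(\tau)$. Letting $v\downarrow0$ and using path continuity gives

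$$\hat x(0)\sim\mathcal N(\mu_0+\Sigma_0a,\;\Sigma_0+\Sigma_0B\Sigma_0),$$

which is (7). ∎

### B.2. Proof of Corollary 3.2

**Corollary 3.2.** *The following are equivalent: (i) $\hat\Sigma_\tau$ commutes with $\Sigma_0$; (ii) the matrix (8) equals $\hat\Sigma_0$; (iii) the matrix (8) is symmetric.*

*Proof.* Write $\alpha=\alpha(\tau)\in(0,1)$ and $D=\hat\Sigma_\tau-\Sigma_\tau$. We have $K=f(\Sigma_0)$ with $f(\lambda)=\alpha\lambda/(1-\alpha^2+\alpha^2\lambda)$. So $K$ is symmetric, $\hat\Sigma_0=\Sigma_0+KDK$, and (8) is $\Sigma_0+K^2D$.

Under (i), $D$ commutes with $K$, which gives (ii). Clearly (ii) implies (iii). Under (iii), $D$ commutes with $K^2$. Since $f^2$ is strictly increasing on $[0,\infty)$, the matrices $K^2$ and $\Sigma_0$ have the same eigenspaces. Hence $D$ commutes with $\Sigma_0$, and so does $\hat\Sigma_\tau=D+\Sigma_\tau$. ∎

### B.3. Proof of Corollary 3.3

**Corollary 3.3.** *For any initial law, $\xi=\hat x(0)-\mu_0-K(\hat x(\tau)-\mu_\tau)$ has law $\mathcal N(0,\Sigma_0-K\Sigma_\tau K^\top)$ and is independent of $\hat x(\tau)$.*

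*Proof.* Let $r=v(\tau)$. Since $C'=I$, the process $z_v=\hat y_v-C_vC_r^{-1}\hat y_r$ also solves (9), and $z_r=0$. By pathwise uniqueness, $z$ is a function of the noise alone, so it is independent of $\hat x(\tau)$. Finally $z_0=\xi$, and Theorem 3.1 with $\hat\mu_\tau=\mu_\tau$ and $\hat\Sigma_\tau=0$ gives its law. ∎

### B.4. Proof of Lemma 2.1

**Lemma 2.1.** *The downward solution of $dz=F_vz\,dv+d\tilde b$ from an independent Gaussian point is Gaussian, with $m'=Fm$ and $V'=FV+VF^\top-I$.*

*Proof.* In the increasing time $s=r-v$, the equation reads $dz=-Fz\,ds+db$, with $F$ bounded and $b$ a standard Wiener process. Its Picard iterates are linear in the jointly Gaussian pair formed by the initial point and $b$. They converge to the solution in $L^2$, uniformly in $s$. So the solution is Gaussian, with bounded second moments.

Taking expectations gives $dm/ds=-Fm$. For $e=z-m$, the Itô product rule gives

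$$d(ee^\top)=\big(-Fee^\top-ee^\top F^\top+I\big)\,ds+db\,e^\top+e\,db^\top.$$

The last two terms have mean zero, so $dV/ds=-FV-VF^\top+I$. Returning to $v$ reverses the signs. ∎
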